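# A short convergence analysis of a trust region interior point algorithm for linearly constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans and Pola proved that their trust region interior point algorithm takes unit steps and converges once an iterate is close to a solution satisfying the strong second-order condition. They assume that the active constraints are linearly independent, and that the model Hessians are positive semidefinite, bounded and satisfy a sufficient curvature condition. We give a short proof of this theorem, based on comparing the step with a fraction of the segment leading to the solution. The proof does not need linear independence, and it gives a linear rate of convergence. We also reprove their global convergence theorem under its original hypotheses.

**Keywords** Trust region, affine scaling, linesearch, unit stepsize, linear convergence.

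## 1 Introduction

This paper concerns the algorithm of Bonnans and Pola [5] for minimizing a smooth function over a polytope in standard form. An iteration minimizes a convex quadratic model on an ellipsoid centered at the current point, and then applies an Armijo linesearch. The main result of [5], its Theorem 3.1, says that near a regular solution the linesearch accepts the unit step and the iterates converge, provided that the models have enough curvature. Our aim is to prove it more simply. (Numbers and comparisons refer to the 1993 report version of [5].)

The method descends from that of Dikin [6] for linear programming, extended to convex quadratic costs by Ye and Tse [15] and to nonconvex ones by Bonnans and Bouhtou [3]. Linear rates for methods of this family were obtained by Tseng and Luo [14] for linear costs, by Sun [12] and Tseng [13] for quadratic costs, and by Monteiro and Wang [8] for convex or concave costs whose Hessians satisfy an invariance condition. Hager and Zhang [7] prove local linear convergence of a different affine scaling method at nondegenerate minimizers. Recent work such as [11] deals with the cost of reaching approximate critical points. We know of no proof of the unit step theorem other than that of Bonnans and Pola.

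Their proof starts from the global convergence analysis and shows that the multipliers of the subproblems converge; this is where linear independence is used. It then goes through four local lemmas, and appeals to Robinson's theory of strong regularity [10] to isolate the solution. We replace this by a single comparison. Near a solution $\bar x$, a fixed fraction of $\bar x-x^k$ is feasible for the subproblem. It follows that the predicted decrease is at least a fixed multiple of $f(x^k)-f(\bar x)$. This one bound absorbs all the error terms in the linesearch test, and then gives convergence at a linear rate. The only other tools are Taylor's formula and the equivalence of norms in finite dimension.

Comparing a step with the segment to an optimal point is a classical device for linear and convex quadratic affine scaling (see [1], [14], [15]), and we claim no novelty for it. What we add is its use for the unit step problem, with a cost that need not be convex and an inexact Hessian. The orthogonal splitting of the step in Section 3, and the bound on its normal part, are taken from [5] and proved again here.

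Section 2 presents the algorithm and the global theorem. There the gain over [5] is modest, and the treatment of the linesearch and of the signs of the multipliers follows that paper. Section 3 proves the main theorem, using nothing from the analysis of Section 2 except Lemma 2.1. It ends with a corollary on the multipliers, which contains Theorem 3.2 of [5].

## 2 The algorithm

Let $f:\mathbb R^n\to\mathbb R$ be of class $C^2$, let $A$ be a $p\times n$ matrix and let $b\in\mathbb R^p$. The problem is

$$(P)\qquad \min f(x);\quad Ax=b;\quad x\ge0 .$$

As in [5], its feasible set $F$ is bounded and contains a point $x>0$. Norms are Euclidean, and $X_k:=\operatorname{diag}(x^k)$.

**Algorithm 1**

0) Fix $\delta,\beta,\gamma\in(0,1)$ and $x^0\in F$ with $x^0>0$. Set $k=0$.

1) Select $\delta_k\in(\delta,1/\delta)$, a symmetric positive semidefinite matrix $M_k$, and a solution $d^k$ of
$$(SP)\qquad \min_d\ \varphi_k(d):=f(x^k)+\nabla f(x^k)^td+\tfrac12d^tM_kd;\quad Ad=0;\quad \|X_k^{-1}d\|\le\delta_k,$$
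in such a way that $x^k+d^k>0$.

2) Put $\Delta_k:=f(x^k)-\varphi_k(d^k)$. Stop if $\Delta_k=0$.

3) Let $\rho^k$ be the largest $\rho\in\{1,\beta,\beta^2,\dots\}$ for which
$$f(x^k)-f(x^k+\rho d^k)\ge\gamma\rho\Delta_k. \tag{2.1}$$

4) Set $x^{k+1}=x^k+\rho^kd^k$, increase $k$ by one and return to 1).

All the results below assume that $\{M_k\}$ is bounded. We fix $L>0$ with $\|M_k\|\le L$ for all $k$.

**Lemma 2.1** *The predicted decrease satisfies*
$$\tfrac12(d^k)^tM_kd^k\le\Delta_k\le-\nabla f(x^k)^td^k. \tag{2.2}$$
*Moreover, if $s\in\ker A$, $\tau\ge0$ and $\tau\|X_k^{-1}s\|\le\delta$, then*
$$\Delta_k\ge\tau\nabla f(x^k)^ts-\tfrac L2\tau^2\|s\|^2. \tag{2.3}$$

**Proof** The function $\tau\mapsto\varphi_k(\tau d^k)$ attains its minimum over $[0,1]$ at $1$, so $\nabla f(x^k)^td^k+(d^k)^tM_kd^k\le0$. This is the first inequality of (2.2). The second holds because $M_k$ is positive semidefinite. Finally, $-\tau s$ is feasible for $(SP)$, so $\varphi_k(d^k)\le\varphi_k(-\tau s)$, which gives (2.3). ∎

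If $\Delta_k>0$, then (2.2) shows that (2.1) holds for small $\rho$, so Step 3 is well defined. If $\Delta_k=0$, then (2.3) shows that $\nabla f(x^k)$ is orthogonal to $\ker A$, so $x^k$ is a critical point. As in [5], we consider from now on infinite runs of the algorithm.

Problem $(SP)$ is convex and $d=0$ lies strictly inside the ellipsoid. Hence there are Lagrange multipliers $\lambda^{k+1}$ and $\nu_k\ge0$, with $\nu_k=0$ unless $\|X_k^{-1}d^k\|=\delta_k$, such that
$$\mu^{k+1}:=\nabla f(x^k)+M_kd^k+A^t\lambda^{k+1}=-\nu_kX_k^{-2}d^k. \tag{2.4}$$
Taking the scalar product with $d^k$ gives
$$\Delta_k=\nu_k\delta_k^2+\tfrac12(d^k)^tM_kd^k. \tag{2.5}$$

The first-order optimality system of $(P)$ is
$$(OS)\qquad \nabla f(x)+A^t\lambda=\mu,\quad Ax=b,\quad x\ge0,\quad\mu\ge0,\quad \mu^tx=0 .$$
Write $I(x):=\{i;\ x_i=0\}$. For $I\subset\{1,\dots,n\}$, we say that $x$ solves $(OS)_I$ if, for some $\lambda$ and $\mu$,
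$$(OS)_I\qquad \nabla f(x)+A^t\lambda=\mu,\quad Ax=b,\quad x_I=0,\quad \mu_i=0\ \text{ for } i\notin I .$$
The hypotheses of [5] are the following.

- $(H1)$ For every $I$, all solutions of $(OS)_I$ are isolated.
- $(H1)'$ For every $I$, $(OS)_I$ has at most one solution.
- $(H2)$ For some $\alpha>0$ and all $k$, $(d^k)^t(M_k+2\nu_kX_k^{-2})d^k\ge\alpha\|d^k\|^2$.
- $(H3)$ At the point $\bar x$ under consideration, the map $\lambda\mapsto\big((A^t\lambda)_i\big)_{i\notin I(\bar x)}$ is injective.

Clearly $(H1)'$ implies $(H1)$. By (2.5), $(H2)$ means that $2\Delta_k\ge\alpha\|d^k\|^2$. Hypothesis $(H3)$ expresses the linear independence of the active constraints.

**Theorem 2.1** *Let $\{x^k\}$ be generated by Algorithm 1, with $\{M_k\}$ bounded.*

*(i) Every limit point $\bar x$ solves $(OS)_{I(\bar x)}$.*

*(ii) Under $(H1)'$, or under $(H1)$ and $(H2)$, the sequence converges. If its limit satisfies $(H3)$, then it satisfies $(OS)$.*

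The next lemma serves for the last assertion, and again for Theorem 3.2.

**Lemma 2.2** *Suppose that $x^k\to\bar x$, that $\Delta_k\to0$, and that $\bar x$ satisfies $(H3)$ and solves $(OS)_{I(\bar x)}$ with multipliers $\bar\lambda,\bar\mu$. Then*
$$\|\lambda^{k+1}-\bar\lambda\|+\|\mu^{k+1}-\bar\mu\|=O\big(\|x^k-\bar x\|+\sqrt{\Delta_k}\big).$$

**Proof** By (2.2), $\|M_kd^k\|^2\le L(d^k)^tM_kd^k\le2L\Delta_k$. So (2.4) gives
$$\mu^{k+1}-\bar\mu=A^t(\lambda^{k+1}-\bar\lambda)+O\big(\|x^k-\bar x\|+\sqrt{\Delta_k}\big).$$
By (2.4) and (2.5), $|x_i^k\mu_i^{k+1}|\le\nu_k\delta_k\le\Delta_k/\delta$. Hence the components $i\notin I(\bar x)$ of the left-hand side are $O(\Delta_k)$. Now $(H3)$ gives the bound on $\lambda^{k+1}-\bar\lambda$, and the bound on $\mu^{k+1}-\bar\mu$ follows. ∎

**Proof of Theorem 2.1** (i) Both $x^k$ and $x^k+d^k$ lie in the compact convex set $F$. By Taylor's formula and (2.2), there is $C>0$ such that
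$$f(x^k)-f(x^k+\rho d^k)\ge\rho\Delta_k-C\rho^2\qquad\text{for all }\rho\in[0,1].$$
Hence $\rho^k\ge\min\{1,\beta(1-\gamma)\Delta_k/C\}$. Since $\gamma\rho^k\Delta_k\le f(x^k)-f(x^{k+1})\to0$, we obtain $\Delta_k\to0$.

Let $x^k\to\bar x$ along a subsequence, and let $s\in\ker A$ vanish on $I(\bar x)$. Then $X_k^{-1}s$ is bounded along the subsequence, so (2.3) applies for every small fixed $\tau>0$. Letting $k\to\infty$ and then $\tau\to0$ gives $\nabla f(\bar x)^ts\le0$. Thus $\nabla f(\bar x)$ is orthogonal to the subspace of all such $s$, which is $(OS)_{I(\bar x)}$.

(ii) The solutions of $(OS)_I$ in $F$ form a compact set, which is discrete by $(H1)$. So by (i) there are finitely many limit points. Choose one, $\bar x$, with $I(\bar x)$ maximal for inclusion, and a closed ball $B$ centered at $\bar x$ that contains no other.

If $\{x^k\}$ does not converge to $\bar x$, then $x^k\in B$ and $x^{k+1}\notin B$ for infinitely many $k$. Along a subsequence of these, $x^k\to\bar x$ and $x^{k+1}\to\hat x\ne\bar x$. Under $(H2)$ this is impossible, because $d^k\to0$. Under $(H1)'$, the bound $x_i^{k+1}\le(1+1/\delta)x_i^k$ gives $I(\bar x)\subset I(\hat x)$, and equality holds by maximality. Then $\bar x$ and $\hat x$ solve the same system $(OS)_I$, again a contradiction. So $x^k\to\bar x$.

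Under $(H3)$, Lemma 2.2 gives $\mu^k\to\bar\mu$. Suppose that $\bar\mu_i<0$, so that $\bar x_i=0$. By (2.4), $d_i^k>0$ for large $k$. The positive sequence $x_i^k$ is then eventually increasing and cannot tend to $0$. Hence $\bar\mu\ge0$, and $(OS)$ holds. ∎

## 3 Acceptance of the unit stepsize

Fix a solution $(\bar x,\bar\lambda,\bar\mu)$ of $(OS)$. Since the constraints are linear, every local solution of $(P)$ has such multipliers. They are unique under $(H3)$, but we do not assume this. Put $H:=\nabla^2f(\bar x)$ and
$$T:=\{z\in\ker A;\ z_i=0\text{ whenever }\bar\mu_i>0\}.$$
Let $N$ be the orthogonal complement of $T$ in $\ker A$, and write $z=z_T+z_N$ for $z\in\ker A$.

The two hypotheses are the strong second-order condition [10] and the sufficient curvature condition of [5], which goes back to [4]. They require constants $\alpha_1,\varepsilon_0>0$ such that
$$(SSOC)\qquad z^tHz\ge\alpha_1\|z\|^2\quad\text{for all }z\in T,$$
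$$(SCC)\qquad (d_T^k)^tM_kd_T^k\ge\frac1{2-\gamma}(d_T^k)^tHd_T^k+\varepsilon_0\|d_T^k\|^2\quad\text{whenever }\|x^k-\bar x\|\le\varepsilon_0 .$$
Set $e_k:=f(x^k)-f(\bar x)$.

**Theorem 3.1** *Assume that $\{M_k\}$ is bounded and that $(SSOC)$ and $(SCC)$ hold. There exist $\varepsilon>0$, $C>0$ and $\theta\in(0,1)$ with the following property. If $\|x^{k_0}-\bar x\|<\varepsilon$ for some $k_0$, then for all $k\ge k_0$*
$$\rho^k=1,\qquad 0\le e_{k+1}\le\theta e_k,\qquad \|x^k-\bar x\|+\|d^k\|\le C\sqrt{e_k}.$$
*In particular, $d^k\to0$ and $x^k\to\bar x$.*

This contains Theorem 3.1 of [5], which also assumes $(H3)$ and gives no rate.

We examine a single iteration and drop the index $k$. Put
$$g:=\nabla f(x),\qquad h:=x-\bar x,\qquad r:=\big(\bar\mu^tx+\|h\|^2\big)^{1/2}.$$
By $(OS)$, we have $\nabla f(\bar x)^tz=\bar\mu^tz$ for $z\in\ker A$, and $\bar\mu^th=\bar\mu^tx\ge0$. Thus $\|h\|\le r$, and $r\to0$ as $x\to\bar x$.

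The symbols $O$ and $o$ refer to $x\to\bar x$. They, and all constants below, depend only on $(P)$, $\bar x$, $\bar\mu$, $\delta$, $\gamma$, $L$, $\alpha_1$ and $\varepsilon_0$, and not on the iteration.

**Lemma 3.1** *Under the hypotheses of Theorem 3.1, there are $c_1,c_2,c_3>0$ such that the following hold for $x$ near $\bar x$.*

*(i) If $z$ is $h$ or $d$, and $Q$ is $H$, $M$ or the identity, then $z^tQz=z_T^tQz_T+O(r^2\|z\|)$.*

*(ii) $c_1r^2\le f(x)-f(\bar x)\le c_2r^2$ and $\Delta\ge c_3r^2$.*

*(iii) $\|d\|=O(r)$.*

**Proof** (i) If $\bar\mu_i>0$, then $h_i=x_i$ and $|d_i|\le x_i/\delta$. So for both choices of $z$,
$$\sum_i\bar\mu_i|z_i|\le r^2/\delta. \tag{3.1}$$
The left-hand side is unchanged when $z$ is replaced by $z_N$, and it defines a norm on $N$ because $N\cap T=\{0\}$. Hence $\|z_N\|=O(r^2)$. The claim follows from the identity $z^tQz-z_T^tQz_T=z_N^tQ(z+z_T)$.

(ii) By (i) and $(SSOC)$, $h^tHh\ge\alpha_1\|h\|^2+O(r^3)$. Taylor's formula gives
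$$f(x)-f(\bar x)=\bar\mu^tx+\tfrac12h^tHh+o(r^2),\qquad g^th=\bar\mu^tx+h^tHh+o(r^2).$$
So both quantities lie between $c_1r^2$ and $c_2r^2$, for suitable $c_1,c_2>0$.

Near $\bar x$ we have $x\ge\bar x/2$, so that $|h_i|\le x_i$ for all $i$, and $\|X^{-1}h\|\le\sqrt n$. We may therefore apply (2.3) with $s=h$ and $\tau=\min\{\delta/\sqrt n,\ c_1/L\}$. This gives
$$\Delta\ge\tau c_1r^2-\tfrac L2\tau^2r^2\ge\tfrac12\tau c_1r^2 .$$

(iii) By (2.2), (3.1) and the estimate $g=\nabla f(\bar x)+O(r)$,
$$\tfrac12d^tMd\le-g^td=-\bar\mu^td+O(r\|d\|)=O(r^2+r\|d\|).$$
By $(SCC)$ and $(SSOC)$, $\varepsilon_0\|d_T\|^2\le d_T^tMd_T$. With (i), this yields
$$\varepsilon_0\|d\|^2\le d^tMd+O(r^2\|d\|)=O(r^2+r\|d\|),$$
and so $\|d\|=O(r)$. ∎

**Proof of Theorem 3.1** a) *The unit step.* Let $\kappa:=\min\{\varepsilon_0/L,\ 1-\gamma\}>0$. Since $(2-\gamma)\varepsilon_0\|d_T\|^2\ge\kappa\,d_T^tMd_T$, condition $(SCC)$ gives
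$$d_T^t(H-M)d_T\le(1-\gamma-\kappa)\,d_T^tMd_T .$$
By Lemma 3.1 (i) and (iii), we may replace $d_T$ by $d$ at the cost of an error $O(r^3)$. Then (2.2) gives
$$\tfrac12d^t(H-M)d\le(1-\gamma-\kappa)\Delta+O(r^3).$$
Both $x$ and $x+d$ are within $O(r)$ of $\bar x$, so by Taylor's formula
$$f(x)-f(x+d)=\Delta-\tfrac12d^t(H-M)d+o(r^2)\ge\gamma\Delta+\kappa\Delta+o(r^2).$$
As $\Delta\ge c_3r^2$, the test (2.1) holds with $\rho=1$ when $x$ is near $\bar x$.

b) *Convergence.* By a) and Lemma 3.1, there are $\eta>0$, $C>0$ and $c\in(0,1)$ such that $\|x^k-\bar x\|\le\eta$ implies
$$\rho^k=1,\qquad \Delta_k\ge ce_k\ge0,\qquad \|x^k-\bar x\|+\|d^k\|\le C\sqrt{e_k}. \tag{3.2}$$
Choose $\varepsilon\in(0,\eta]$ so that $f(x)-f(\bar x)\le(\eta/C)^2$ whenever $\|x-\bar x\|<\varepsilon$, and suppose that $\|x^{k_0}-\bar x\|<\varepsilon$.

We use the usual capture argument (cf. [2]). The sequence $e_k$ decreases. So if $k\ge k_0$ and $\|x^k-\bar x\|\le\eta$, then
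$$\|x^{k+1}-\bar x\|\le C\sqrt{e_k}\le C\sqrt{e_{k_0}}\le\eta .$$
By induction, (3.2) holds for all $k\ge k_0$. Finally, (2.1) gives $e_{k+1}\le e_k-\gamma\Delta_k\le(1-\gamma c)e_k$, and we take $\theta:=1-\gamma c$. ∎

The linear rate passes at once to the multipliers. Theorem 3.2 of [5] obtains the summability stated below under two further assumptions, namely strict complementarity and a closeness condition between $M_k$ and $H$. Neither is needed.

**Theorem 3.2** *Assume the hypotheses of Theorem 3.1 and $(H3)$, and let $x^k\to\bar x$. Then*
$$\|x^k-\bar x\|+\|\lambda^k-\bar\lambda\|+\|\mu^k-\bar\mu\|=O(\theta^{k/2}).$$
*In particular, the sum of these quantities over $k$ is finite.*

**Proof** For large $k$, Theorem 3.1 and (2.1) give $\gamma\Delta_k\le e_k=O(\theta^k)$ and $\|x^k-\bar x\|=O(\theta^{k/2})$. It remains to apply Lemma 2.2. ∎
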